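\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{Precoded Lattice Compute-and-Forward: Degrees of Freedom and Hardness of Symmetric-Rate Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ users and $K$ separate receivers that decode integer combinations of lattice codewords over a fixed real Gaussian channel, known to all nodes. Performance is measured by the symmetric rate given by the standard computation-rate formula, with linear equalization and no successive cancellation. First, with one stream per user and one equation per receiver, the joint optimization of powers and integer coefficients yields exactly $2-1/K$ total degrees of freedom for almost every channel. Fixed powers yield one. Second, if each of two users sends at most $\rho\geq1$ streams per channel use, with arbitrary linear precoding over arbitrarily many time slots, the total is exactly $2-1/(2\rho)$ for almost every channel. For $K$ users it is at most $K-1/(2\rho)$. Hence, on almost every two-user multiaccess relay channel, compute-and-forward at the relay with optimal powers has three quarters of the degrees of freedom of compress-and-forward, no single-layer linear precoder has more, and no bounded number of layers closes the gap. Third, when the gains and the signal-to-noise ratio are given in binary, the joint optimization is NP-hard under randomized reductions already for two users. Guaranteeing any fixed fraction above $4/5$ of the optimal rate is at least as hard as factoring balanced semiprimes.
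\end{abstract}

\section{Introduction}\label{secI}

\IEEEPARstart{N}{etwork} coding lets intermediate nodes forward functions of the messages \cite{ACLY}. The compute-and-forward strategy of Nazer and Gastpar \cite{NG} brings this idea to wireless networks. The users send lattice codewords, each receiver decodes an integer combination of them, and a destination solves the resulting equations. Since the channel gains are not integers, the mismatch between gains and coefficients acts as additional noise.

This mismatch is costly at high signal-to-noise ratio. For $K$ users and $K$ receivers, Niesen and Whiting \cite{NW} proved that the strategy has at most $2K/(K+1)$ degrees of freedom for almost every channel. The results of Ordentlich, Erez and Nazer \cite{OEN} show that the exact value is one, as for time sharing. Both results concern transmitters that do not adapt to the channel. Niesen and Whiting also showed that $K$ degrees of freedom can be approached by real alignment \cite{MOMK}, with a number of superposed streams that grows without bound.

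Many proposals lie between these two extremes. They include superposition \cite{NSGS}, phase precoding \cite{SVBH}, unequal shaping lattices \cite{NCNC} and power allocation \cite{SZV,SZV2,ZEZ}. Our starting point is the work of El Soussi, Zaidi and Vandendorpe \cite{SZV} on the two-user multiaccess relay channel, extended to more users and relays in \cite{SZV2}. In their first scheme, the relay and the destination each compute one equation, and the powers are optimized together with the integer coefficients. Their simulations show a gain from power allocation that increases with the signal-to-noise ratio, and also a remaining loss in degrees of freedom. They state, without proof, that the optimization is NP-hard.

This raises three questions. How many degrees of freedom does optimal power allocation provide? Can a better precoder, or a few more layers, remove the remaining loss? And can an optimization over four integers and two source powers really be hard? In this work, we answer the first question for every $K$, the second exactly for two users, and the third affirmatively, under randomized reductions.

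\subsection{Contributions}

All rates below are the symmetric computation rates of Definition~\ref{def}. The statements on degrees of freedom hold for almost every real channel matrix.

We show that power allocation, with one stream per user and one equation per receiver, gives exactly $2-1/K$ total degrees of freedom (Theorem~\ref{th1}). This exceeds the upper bound of \cite{NW} for fixed powers, yet stays below two for every network size. For the model of \cite{SZV}, the optimized rate is $\frac{3}{16}\log\snr+o(\log\snr)$. The corresponding factor is $\frac18$ without power allocation and $\frac14$ for compress-and-forward.

Next, we allow any linear precoding over any number of time slots, with at most $\rho\ge1$ streams per user and per channel use. For two users, the total is exactly $2-1/(2\rho)$ (Theorem~\ref{th2}). At $\rho=1$, this shows that the scheme of \cite{SZV} has the largest degrees of freedom in the whole class. At $\rho=2$ we obtain $7/4$, whereas the two-layer alignment scheme of \cite[Example~2]{NW} has $4/3$. The upper bound extends to $K-1/(2\rho)$ for $K$ users.

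Finally, we prove that the two-user optimization problem (A) of \cite{SZV}, with inputs in binary, is NP-hard under randomized reductions. We also show that a polynomial-time algorithm guaranteeing a fixed fraction above $4/5$ of the optimal rate would factor products of two primes of comparable size (Theorem~\ref{th3}).

\subsection{Outline and Notation}

Section~\ref{secII} collects the tools that we use and describes the model. Section~\ref{secIII} establishes the degrees of freedom, and Section~\ref{secIV} the hardness of the optimization. Section~\ref{secV} gives examples, and Section~\ref{secVI} concludes.

Boldface letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm of a vector, and $\circ$ for the entrywise product. The logarithm $\log$ is to base $2$, $\ln$ is the natural logarithm, and $\log^+x=\max\{\log x,0\}$. We set
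\[
L=\tfrac12\log\snr,\qquad \epsilon=\snr^{-1/2}=2^{-L}.
\]
``Almost every'' refers to Lebesgue measure. Constants in $O(\cdot)$ may depend on the channel and on parameters that have been fixed, but not on $\snr$.

\section{Preliminaries and System Model}\label{secII}

\subsection{Preliminaries on Lattices and Exponential Sums}

We use the following known results.

(P1) \emph{Successive minima} \cite[Ch.~VIII]{Cas}. Suppose that a lattice of determinant one in $\R^d$ has no nonzero vector shorter than $\theta\le1$. Then it has $d$ independent vectors of length $O(\theta^{1-d})$, and its dual has $d$ independent vectors of length $O(1/\theta)$. The constants depend only on $d$.

(P2) \emph{Quantitative nondivergence} \cite[Thm.~5.2 and Prop.~3.2]{KM}. Let $\dv G(x)$, $x\in\R$, be invertible $d\times d$ matrices whose entries are polynomials in $x$ of degree at most $d$. Let $I$ be a bounded interval and $0<c\le 1/d$. Suppose that, for every integer matrix $\dv W$ with $d$ rows and full column rank, some maximal minor of $\dv G(x)\dv W$ has modulus at least $c$ somewhere on $I$. Then, for $0<\theta\le c$, the set of $x\in I$ such that $\dv G(x)\Z^d$ has a nonzero vector of maximum norm below $\theta$ has measure at most $C(\theta/c)^{\gamma}|I|$. Here $C,\gamma>0$ depend only on $d$.

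(P3) \emph{Mean values} \cite[Thm.~9.1]{IK}. For complex numbers $c_a$,
\[
\int_{-T}^{T}\Big|\sum_{1\le a\le X}c_aa^{\mathrm{i}t}\Big|^2dt=O\Big((T+X)\sum_a|c_a|^2\Big).
\]

(P4) \emph{Exponential sums} \cite[Ch.~2]{GK}. Let $S(t)=M^{-1}\sum_{M<a\le2M}a^{\mathrm{i}t}$. For fixed $0<\theta<A$ there is $c>0$ such that $|S(t)|=O(M^{-c})$ for $M^\theta\le|t|\le M^A$. This follows from the Kusmin--Landau inequality for $|t|\le M$, and from van der Corput's derivative tests for $|t|\ge M$.

(P5) \emph{Primes in short intervals} \cite{Ing}. If $y$ is of the order of $x^{3/4}$, the interval $[x,x+y]$ contains $(1+o(1))y/\ln x$ primes as $x\to\infty$.

\subsection{System Model}

Receiver $l\in\{1,\dots,K\}$ observes
\[
y_l=\sum_{k=1}^Kh_{lk}x_k+z_l ,
\]
where the noises are independent standard Gaussian variables and each user has average power at most $\snr$. The matrix $\dv H=(h_{lk})$ is real, fixed and known to all nodes. Its $l$th row is denoted by $\dv h_l$. For $K=2$ this is the first transmission period of the half-duplex multiaccess relay channel of \cite{SZV}, the two receivers being the relay and the destination.

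A \emph{slot} is a block of channel uses as long as a lattice codeword. A \emph{stream} is one lattice codeword, which may be spread linearly over several slots.

\begin{definition}\label{def}
A \emph{scheme} over $n$ slots consists of streams and equations. Stream $j$ belongs to a user $k(j)$. It has a shaping lattice of second moment $s_j^2>0$ and a precoding vector $\dv v_j\in\R^n$, with
\[
\sum_{j:\,k(j)=k}s_j^2\|\dv v_j\|^2\le n\,\snr\qquad\text{for every }k.
\]
Equation $i$ belongs to a receiver $l(i)$. It has an equalizer $\dv u_i\in\R^n$, integer coefficients $a_{ij}$, and effective noise variance
\begin{equation}\label{noise}
\sigma_i^2=\|\dv u_i\|^2+\sum_js_j^2\big(h_{l(i)k(j)}\dv u_i^T\dv v_j-a_{ij}\big)^2 .
\end{equation}
The matrix $\dv A=(a_{ij})$ must have full column rank. The rate of stream $j$ and the \emph{symmetric rate} of the scheme are
\begin{equation}\label{rate}
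R_j=\min_{i:\,a_{ij}\ne0}\log^+\frac{s_j}{\sigma_i},\qquad R=\min_k\frac1n\sum_{j:\,k(j)=k}R_j .
\end{equation}
\end{definition}

These are the computation rates of \cite{NG}, in the form with unequal powers and vector observations given in \cite{NCNC}. As in \cite{NW}, they do not include the cost of forwarding the equations.

We call a scheme \emph{scalar} if $n=1$, each user has one stream and each receiver has one equation. Let $R^{\mathrm{sc}}$ be the supremum of $R$ over scalar schemes. For real $\rho\ge1$, let $R^{(\rho)}$ be the supremum over all $n$ and all schemes with at most $\rho n$ streams per user. In particular, $n$ may depend on $\snr$. A symmetric rate $R$ has \emph{$d$ total degrees of freedom} if $KR/L\to d$.

\subsection{Symmetric Rates Achievable Through Known Schemes}

A scalar scheme uses a \emph{common codebook} if $s_k^2=\snr$ for all $k$. Its precoders are then scalars $\beta_k\in[-1,1]$ and its equalizers are scalars $\alpha_l$. With $\dv a_l$ the $l$th row of $\dv A$, its rate is
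\begin{equation}\label{common}
R=\log^+\frac1{\bar\sigma},\qquad \bar\sigma^2=\max_l\Big\{\frac{\alpha_l^2}{\snr}+\|\alpha_l\,\boldsymbol\beta\circ\dv h_l-\dv a_l\|^2\Big\}.
\end{equation}
For equal power constraints, the rate of \cite[Proposition~1]{SZV} can be written as
\begin{equation}\label{source}
R^{\mathrm{CoF}}_{\mathrm{sym}}=\max_{\boldsymbol\alpha,\boldsymbol\beta,\dv A}\ \frac12\min\Big\{\log^+\frac1{\bar\sigma},\ \frac12\log(1+h_{rd}^2\,\snr)\Big\},
\end{equation}
where $K=2$, $h_{rd}$ is the relay-to-destination gain, and the outer factor $1/2$ accounts for the two transmission periods. Let $h_{rd}\neq0$. With $\boldsymbol\beta$ fixed to $(1,1)$, the rate \eqref{source} is $\frac18\log\snr+o(\log\snr)$ for almost every $\dv H$ \cite{OEN}. The compress-and-forward rate recalled in \cite[Sec.~II-C]{SZV} is $\frac14\log\snr+O(1)$ whenever $\det\dv H\ne0$.

\section{Precoding Strategies}\label{secIII}

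\subsection{Power Allocation}

The following theorem gives the degrees of freedom obtained by optimizing the powers and the integer coefficients jointly.

\begin{theorem}\label{th1}
For every $K\ge2$ and almost every $\dv H\in\R^{K\times K}$,
\[
R^{\mathrm{sc}}=\frac{2K-1}{K^2}\,L+o(L)\qquad\text{as }\snr\to\infty .
\]
This rate is attained with a common codebook.
\end{theorem}

The scalings $\alpha_l$ and $\beta_k$ can match one row and one column of $\dv H$ exactly. There remain $(K-1)^2$ cross-ratios, which must be approximated by those of a matrix of $K^2$ integers. We take each integer to be a product of many small factors, so that the moment we need becomes an even integer moment of $S(t)$. One further factor supplies a power saving, a device familiar from the study of almost all short intervals (see, e.g., \cite{MR}). In the converse, the main difficulty is that very unequal powers can make many coefficients vanish.

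\textbf{Proof:} Put $q=(K-1)^2$.

\textit{Achievability:}

\underline{\textit{Step 1)}} For $\dv X\in\R^{K\times K}$ define
\[
\pi(\dv X)=(X_{lk}-X_{l1}-X_{1k}+X_{11})_{l,k\ge2}\in\R^q .
\]
Each $\dv t=(t_{lk})_{l,k\ge2}\in\R^q$ extends uniquely to a $K\times K$ array $(t_{lk})$ whose rows and columns sum to zero. Then $\dv t^T\pi(\dv X)=\sum_{l,k}t_{lk}X_{lk}$.

Fix an integer $m\ge1$, and let $M$ be a large power of two. Let the entries of $\dv A$ be independent, each a product of $mq+1$ independent integers uniform on $(M,2M]$. Let $\mu$ be the law of $\pi(\ln\dv A)$, the logarithm being taken entrywise. Its Fourier transform is
\[
\hat\mu(\dv t)=\prod_{l,k=1}^KS(t_{lk})^{mq+1}.
\]
Let $\nu$ be the law obtained when the factors are real and uniform on $(M,2M]$. It does not depend on $M$, since $\pi$ annihilates constant matrices.

In the real case, up to a common shift, the logarithm of each entry has a continuous positive density on $(-\ell,\ell)$, where $\ell=(mq+1)(\ln2)/2$. By conditioning the first row and column to lie in $(-\ell/12,\ell/12)$, we see that $\nu$ has density at least some $c_0>0$ on the cube $|\dv x|\le\ell/2$.

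\underline{\textit{Step 2)}} Let $T=M^{mK^2}$. We claim that
\begin{equation}\label{moment}
\int_{|\dv t|\le T}\ \prod_{l,k=1}^K|S(t_{lk})|^{2mq}\,d\dv t\le M^{o(1)}.
\end{equation}
There are $K^2$ ways to delete one row and one column of the array. In each case the remaining $q$ entries determine the array through integer linear relations, so they are related to $\dv t$ by a unimodular change of variables. Each entry remains in exactly $q$ of the $K^2$ cases. The integrand is therefore the product, over the $K^2$ cases, of $\prod_{\text{remaining}}|S(t_{lk})|^{2m}$. H\"older's inequality with $K^2$ equal exponents bounds the left side of \eqref{moment} by
\[
\Big(\int_{-qT}^{qT}|S(t)|^{2mK^2}dt\Big)^q .
\]
Now $S(t)^{mK^2}=T^{-1}\sum_{a\le 2^{mK^2}T}c_aa^{\mathrm{i}t}$, where $\sum_ac_a=T$ and $0\le c_a\le M^{o(1)}$ by the divisor bound. By (P3) the last integral is at most $M^{o(1)}$, which proves \eqref{moment}.

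\underline{\textit{Step 3)}} Let $\delta=M/T$. Let $\phi$ be a smooth probability density supported in $[-1,1]^q$, and put $\phi_\delta(\dv x)=\delta^{-q}\phi(\dv x/\delta)$. We show that, for some $c>0$,
\begin{equation}\label{L2}
\|(\mu-\nu)*\phi_\delta\|_{L^2}^2=(2\pi)^{-q}\int|\hat\mu(\dv t)-\hat\nu(\dv t)|^2|\hat\phi(\delta\dv t)|^2d\dv t=O(M^{-c}).
\end{equation}
Let $\theta=1/(q+2)$ and split the integral into three ranges.
\begin{itemize}
\item For $|\dv t|\le M^\theta$, rounding the real factors up couples $\nu$ with $\mu$ within distance $O(1/M)$. Thus $|\hat\mu-\hat\nu|=O(|\dv t|/M)$, and this range contributes $O(1/M)$.
\item For $M^\theta<|\dv t|\le T$, (P4) gives $\prod_{l,k}|S(t_{lk})|^2=O(M^{-c'})$ with $c'>0$. By \eqref{moment}, the integral of $|\hat\mu|^2$ over this range is at most $M^{-c'+o(1)}$. Since $\int_1^2x^{\mathrm it}dx=O(1/|t|)$, we have $|\hat\nu(\dv t)|=O(|\dv t|^{-mq-1})$. The integral of $|\hat\nu|^2$ is therefore $O(M^{-\theta})$.
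\item The range $|\dv t|>T$ contributes at most $4\delta^{-q}\int_{|\dv u|>M}|\hat\phi(\dv u)|^2d\dv u$. This is $O(1/M)$, because $\hat\phi$ decays faster than any power.
\end{itemize}
This proves \eqref{L2}.

Suppose that $|\dv x|\le\ell/4$ and that $\dv x$ is at distance more than $\delta$ from the support of $\mu$. Then $\mu*\phi_\delta(\dv x)=0$, while $\nu*\phi_\delta(\dv x)\ge c_0$. By \eqref{L2}, such points have measure $O(M^{-c})$. This is summable over powers of two. By the Borel--Cantelli lemma, almost every $\dv x$ with $|\dv x|\le\ell/4$ is within $\delta$ of the support of $\mu$ for all large $M$.

\underline{\textit{Step 4)}} For almost every $\dv H$, we have $\det\dv H\ne0$, and Step 3 applies to $\dv x=\pi((\ln|h_{lk}|))$ for all large $m$. Fix such an $m$, and let $M$ be the least power of two with $\delta\le\epsilon$. Put $Q=M^{mq+1}$. For large $\snr$, we obtain positive integers of the order of $Q$ whose cross-ratios match those of $(|h_{lk}|)$ within a factor $1+O(\epsilon)$. Give them the signs of the $h_{lk}$. Matching the first row and column exactly, we find
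\[
a_{lk}=\alpha_lh_{lk}\beta_k\,(1+O(\epsilon)),\qquad \max_k|\beta_k|=1,\qquad |\alpha_l|=O(Q).
\]
The matrix $\dv A$ is invertible for small $\epsilon$, and \eqref{common} gives $\bar\sigma=O(Q\epsilon)$. Hence
\[
R\ge L-\log Q-O(1)=\Big(1-\frac{mq+1}{mK^2-1}\Big)L-O(1).
\]
As $m\to\infty$, the coefficient tends to $1-q/K^2=(2K-1)/K^2$.

\textit{Converse:}

\underline{\textit{Step 5)}} It suffices to treat channels with $1/B\le|h_{lk}|\le B$, for each integer $B$. Consider a scalar scheme of rate $R\ge2\log(2B)+1$, with precoders $\beta_k$ and equalizers $\alpha_l$. By Definition~\ref{def},
\[
|\alpha_l|\le\sigma_l,\qquad|\beta_k|s_k\le2^L,\qquad|\alpha_lh_{lk}\beta_k-a_{lk}|\le\sigma_l/s_k ,
\]
and $\sigma_l/s_k\le2^{-R}\le1/2$ whenever $a_{lk}\ne0$. Every row and column of $\dv A$ has a nonzero entry, so no $\alpha_l$ or $\beta_k$ vanishes. Define the weights
\[
w_{lk}=\xi_l+\chi_k\le L,\qquad \xi_l=\log\frac{|\alpha_l|}{\sigma_l},\qquad \chi_k=\log(|\beta_k|s_k).
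\]
If $a_{lk}=0$, then $w_{lk}\le\log B$. If $a_{lk}\ne0$, then $|a_{lk}|\le2|\alpha_lh_{lk}\beta_k|$, and so
\begin{equation}\label{entry}
1\le|a_{lk}|\le2B\,2^{w_{lk}-R},\qquad\Big|\frac{a_{lk}}{\alpha_lh_{lk}\beta_k}-1\Big|\le B\,2^{-w_{lk}}\le\frac14 .
\end{equation}
In particular, $a_{lk}\ne0$ if and only if $w_{lk}>\log B$. Also, $R\le L+\log(2B)$.

Call an $r\times r$ submatrix of $\dv A$ a \emph{block} if its rows can be matched one-to-one to its columns through nonzero entries. Since $\det\dv A\neq0$, the matrix $\dv A$ is itself a block. Within a block, give the index $1$ to a row with largest $\xi_l$ and to a column with largest $\chi_k$. Their $2r-1$ positions form the \emph{border}, and $W=w_{11}$ is the largest weight in the block. All border entries are nonzero, because every row and column of the block contains a weight above $\log B$. Let $\mathcal E$ be the set of nonzero positions of the block.

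\underline{\textit{Step 6)}} Fix $\eta>0$. We claim that, for almost every $\dv H$ and all large $L$, every block of every such scheme satisfies
\begin{equation}\label{count}
|\mathcal E|\,R\le\sum_{e\in\text{border}}w_e+\eta L .
\end{equation}
Fix $\lfloor L\rfloor$. Fix also the positions of $\mathcal E$ and of the border, and the integer parts of $R$ and of the $w_e$, $e\in\mathcal E$. The number of these choices is polynomial in $L$. By \eqref{entry}, there are $O(\prod_{e\in\mathcal E}2^{w_e-R})$ possibilities for the integers $(a_e)_{e\in\mathcal E}$.

For $(l,k)\in\mathcal E$ outside the border, the weights $w_{l1}$, $w_{1k}$ and $w_{11}$ are at least $w_{lk}$. So \eqref{entry} gives
\[
h_{lk}=\frac{h_{l1}h_{1k}}{h_{11}}\cdot\frac{a_{lk}a_{11}}{a_{l1}a_{1k}}+O(2^{-w_{lk}}).
\]
Given the integers and the border gains, each such $h_{lk}$ lies in an interval of length $O(2^{-w_{lk}})$. The channels compatible with our choices thus have measure
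\[
O\big(2^{\sum_{e\in\text{border}}w_e-|\mathcal E|R}\big).
\]
If \eqref{count} fails, this is $O(2^{-\eta L})$. The sum over all choices and all values of $\lfloor L\rfloor$ converges, and the Borel--Cantelli lemma proves the claim.

\underline{\textit{Step 7)}} We prove by induction on $r$ that, for large $L$, every $r\times r$ block satisfies
\begin{equation}\label{ind}
r^2R\le(2r-1)W+O(\eta L),
\end{equation}
with a constant that depends only on $K$. For $r=1$ this is \eqref{count}.

Suppose that row $l$ of the block has $z\ge1$ zeros. Their columns, together with the rows matched to them, form a $z\times z$ block, with $z<r$. Let $k$ be the one of these columns with largest $\chi_k$. All weights of the smaller block are at most $w_{1k}$. Since $z^2/(2z-1)\ge z/2$, the induction hypothesis gives $w_{1k}\ge zR/2-O(\eta L)$. On the other hand, $a_{lk}=0$ implies
\[
w_{l1}+w_{1k}=W+w_{lk}\le W+\log B .
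\]
Hence $w_{l1}\le W-zR/2+O(\eta L)$. This also holds when $z=0$, and the same argument applies to the columns. Each zero is counted once in its row and once in its column. Therefore
\[
\sum_{e\in\text{border}}w_e\le(2r-1)W-(r^2-|\mathcal E|)R+O(\eta L).
\]
Together with \eqref{count}, this proves \eqref{ind}. Finally, take $r=K$, use $W\le L$, and let $\eta\to0$ along a sequence. \qed

\begin{corollary}\label{cor}
For $h_{rd}\ne0$ and almost every $\dv H\in\R^{2\times2}$, the rate \eqref{source} satisfies
\[
R^{\mathrm{CoF}}_{\mathrm{sym}}=\tfrac3{16}\log\snr+o(\log\snr).
\]
\end{corollary}

\textbf{Proof:} By Theorem~\ref{th1}, the first term in the minimum has optimal value $3L/4+o(L)$. The second term is $L+O(1)$. \qed

\begin{remark}
It is suggested in \cite[Sec.~V]{SZV} that binning at the relay might remove the loss in degrees of freedom. The converse above does not involve the relay-to-destination link. As long as the two equations are computed separately at the rates \eqref{common}, no use of that link can remove the loss.
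\end{remark}

\subsection{Superposition and Precoding over Several Slots}

The following theorem covers every scheme of Definition~\ref{def}.

\begin{theorem}\label{th2}
For every $K\ge2$, almost every $\dv H\in\R^{K\times K}$ and every fixed $\rho\ge1$,
\[
R^{(\rho)}\le\Big(1-\frac1{2K\rho}\Big)L+o(L)\qquad\text{as }\snr\to\infty .
\]
For $K=2$ equality holds, that is, $R^{(\rho)}=\big(1-\frac1{4\rho}\big)L+o(L)$.
\end{theorem}

In real alignment \cite{MOMK,NW}, a user sends the value of an integer polynomial at a function of the gains. In our scheme it sends the first $n$ Taylor coefficients, one per slot, suitably scaled. For the converse, we attach to any scheme an integer polynomial that nearly has a zero of order $n$. We compare it with auxiliary polynomials through a resultant, as in Gelfond's method \cite{Gel}. Both parts rest on the following lemma.

Fix $\lambda\in\R$. For a polynomial $f(x)=\sum_jf_j(x-\lambda)^j$ and integers $D\ge0$ and $0\le m\le D+1$, put
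\[
\|f\|_m=\max_j\epsilon^{\min(j,m)}|f_j|,\qquad b(D,m)=\frac1{D+1}\sum_{j=0}^D\min(j,m)=m-\frac{m(m+1)}{2(D+1)} .
\]

\begin{lemma}\label{lem}
Almost every $\lambda$ has the following property. For all $D$ and $m$ as above, all $\eta>0$ and all sufficiently small $\epsilon$:
\begin{enumerate}
\item[(a)] there are $D+1$ linearly independent integer polynomials $f$ of degree at most $D$ with $\|f\|_m\le\epsilon^{b(D,m)-\eta}$;
\item[(b)] there are $D+1$ linearly independent linear forms $\psi$ on the polynomials of degree at most $D$, taking integer values on integer polynomials, with $|\psi(f)|\le\epsilon^{-b(D,m)-\eta}\|f\|_m$ for all $f$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} We use (P2), in the manner of \cite{BBG}. Write $b=b(D,m)$. Let $\dv G(\lambda)$ map the ordinary coefficients of $f$ to the vector $(\epsilon^{\min(j,m)-b}f_j)_{0\le j\le D}$. Its entries are polynomials in $\lambda$, and its determinant is one.

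Take $r$ independent integer polynomials, and consider the minor formed by the rows $j<r$ of their images. It equals
\[
\epsilon^{\sum_{j<r}\min(j,m)-rb}\,P(\lambda),
\]
where $P$ is their Wronskian divided by $\prod_{j<r}j!$. The exponent is nonpositive, since $\min(j,m)$ is nondecreasing in $j$ and has mean $b$. The polynomial $P$ is nonzero, has integer coefficients and has bounded degree. Its maximum modulus on a fixed compact interval is therefore at least some $c>0$, independent of the chosen polynomials.

Thus (P2) applies uniformly in $\epsilon\le1$. Take $\theta=\epsilon^{\eta'}$ with $\eta'>0$, and let $\epsilon$ run through the negative powers of two. The exceptional measures are summable. So, for almost every $\lambda$ and all small such $\epsilon$, the lattice $\dv G(\lambda)\Z^{D+1}$ has no nonzero vector shorter than $\epsilon^{\eta'}$. Passing to other values of $\epsilon$ changes the norms by a bounded factor. Since $\eta'$ can be taken arbitrarily small, (P1) gives (a) and (b). \qed

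\textbf{Proof of Theorem~\ref{th2}:}

\textit{Achievability for $K=2$:} Nonzero gains can be absorbed into the precoders and equalizers at a cost of $O(1)$ bits per stream. We may therefore assume that
\[
\dv H=\begin{pmatrix}1&1\\1&\lambda\end{pmatrix},\qquad\lambda=\frac{h_{11}h_{22}}{h_{12}h_{21}} .
\]
For almost every channel, Lemma~\ref{lem} holds at both $\lambda$ and $1/\lambda$. Fix $n\ge2$ and $\eta>0$, and put $D=\lfloor\rho n\rfloor-1\ge n-1$.

\underline{\textit{Step 1)}} Let $D_1=D$ and $D_2=D-1$. User $k$ has one stream for each of the $D_k+1$ polynomials $f$ given by Lemma~\ref{lem}(a) with parameters $(D_k,n-1)$. This stream has
\[
s=(D+1)^{-1/2}\epsilon^{-b(D_k,n-1)+\eta},\qquad\dv v(f)=\epsilon^{-1}(\epsilon^jf_j)_{0\le j<n}.
\]
Then $s\|f\|_{n-1}\le(D+1)^{-1/2}$, so the power constraints hold.

Each receiver has one equation for each of the $D+1$ forms $\psi$ given by Lemma~\ref{lem}(b) with parameters $(D,n)$. Write
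\[
\psi(f)=\sum_{j=0}^Dc_j\epsilon^{\min(j,n)}f_j,\qquad\sum_j|c_j|\le\Gamma=\epsilon^{-b(D,n)-\eta},
\]
and use the equalizer $\dv u=\epsilon(c_j)_{0\le j<n}$. The coefficient of stream $f$ is the integer $\psi(f)$, except for the streams of user $2$ at receiver $2$, where it is $\psi(xf)$.

The matrix $\dv A$ represents the linear map $(f,g)\mapsto(f+g,f+xg)$. This map is injective, so $\dv A$ has full column rank.

\underline{\textit{Step 2)}} We have $\|\dv u\|\le\epsilon\Gamma$ and
\[
|\psi(f)-\dv u^T\dv v(f)|=\Big|\sum_{j\ge n}c_j\epsilon^nf_j\Big|\le\epsilon\Gamma\|f\|_{n-1}.
\]
Also $\|(x-\lambda)f\|_n=\epsilon\|f\|_{n-1}$. For a stream of user $2$ this gives
\[
|\psi(xf)-\lambda\dv u^T\dv v(f)|\le(1+|\lambda|)\,\epsilon\Gamma\|f\|_{n-1}.
\]
By \eqref{noise}, every equation has $\sigma_i=O(\epsilon\Gamma)$. Each stream of user $k$ thus has rate at least
\[
\big(1+b(D_k,n-1)-b(D,n)-2\eta\big)L-O(1)=\Big(\frac{n(n+1)}{2(D+1)}-\frac{n(n-1)}{2(D_k+1)}-2\eta\Big)L-O(1).
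\]
Summing over the streams, users $1$ and $2$ obtain, up to $O(\eta L+1)$, at least
\[
nL\qquad\text{and}\qquad\Big(n-\frac{n(n+1)}{2(D+1)}\Big)L .
\]
Now append $n$ further slots, in which the same construction is used with the users exchanged. Each user then has $2D+1\le2\rho n$ streams over $2n$ slots. The symmetric rate is at least
\[
\Big(1-\frac{n+1}{4(D+1)}\Big)L-O(\eta L+1).
\]
Letting $\eta\to0$ and then $n\to\infty$ gives the coefficient $1-1/(4\rho)$.

\textit{Converse:} In this part, no constant depends on the number of slots $n$.

\underline{\textit{Step 3)}} Let $\dv H(z)$ be $\dv H$ with $h_{11}$ replaced by $zh_{11}$. For almost every $\dv H$, the equation $\det\dv H(z)=0$ has a unique solution $z=\lambda$, equal to a nonzero function of the other gains divided by $h_{11}$. So Lemma~\ref{lem} holds at $\lambda$ for almost every $\dv H$. Since $\dv H(\lambda)$ is singular, we can write
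\begin{equation}\label{split}
\dv H(z)=\sum_{t=1}^K\dv p_t\dv q_t^T,\qquad\dv p_K=\dv e_1,\quad\dv q_K=(z-\lambda)h_{11}\dv e_1 ,
\end{equation}
where $\dv e_1$ is the first unit vector and the other $\dv p_t,\dv q_t$ do not depend on $z$.

Consider a scheme over $n$ slots with rate $R>0$ and at most $\rho n$ streams per user. Delete the streams of rate zero, and then delete equations until $\dv A$ is square and invertible. Neither operation lowers a rate. Matching streams to equations through nonzero entries of $\dv A$, we get from \eqref{rate}
\begin{equation}\label{prod}
\prod_js_j\Big/\prod_i\sigma_i\ge2^{nKR}.
\end{equation}
Let $\dv A(z)$ be $\dv A$ with the entries that belong to receiver $1$ and user $1$ multiplied by $z$. Put $F(z)=\det\dv A(z)$. This is an integer polynomial of degree at most $\rho n$. It is nonzero, because $F(1)\ne0$.

\underline{\textit{Step 4)}} Put $\Delta=K(L-R)$. We claim that, for complex $z$ with $|z-\lambda|\le1$,
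\begin{equation}\label{small}
\log|F(z)|\le n\big(\Delta+\log\max\{\epsilon,|z-\lambda|\}+O(1)\big).
\end{equation}
By \eqref{noise} and \eqref{split}, the matrix with entries $s_j\dv A(z)_{ij}/\sigma_i$ equals
\[
\dv E+\dv U\dv V=\begin{pmatrix}\dv E&\dv U\end{pmatrix}\begin{pmatrix}\dv I\\ \dv V\end{pmatrix},
\]
with the following factors. The matrix $\dv E$ collects the mismatch terms of \eqref{noise}, and its rows have norm at most $\max\{1,|z|\}$. Row $i$ of $\dv U$ is the concatenation over $t$ of $(\dv p_t)_{l(i)}\dv u_i^T/\sigma_i$, and has norm $O(1)$. The matrix $\dv V$ consists of $K$ groups of $n$ rows, and column $j$ of group $t$ is $(\dv q_t)_{k(j)}s_j\dv v_j$. By the power constraints, the squared Frobenius norm of group $t$ is at most $n\,\snr\,\|\dv q_t\|^2$.

The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[
|\det(\dv E+\dv U\dv V)|^2\le\det(\dv E\dv E^*+\dv U\dv U^*)\,\det(\dv I+\dv V\dv V^*).
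\]
By Hadamard's inequality, the first factor is at most $2^{O(n)}$. By Hadamard's inequality and the arithmetic--geometric mean inequality within each group, the second factor is at most
\[
\prod_{t=1}^K(1+\snr\|\dv q_t\|^2)^n\le2^{O(n)}\,\snr^{Kn}\max\{\epsilon,|z-\lambda|\}^{2n}.
\]
Combined with \eqref{prod}, this proves \eqref{small}.

Let $a$ be the leading coefficient of $F$, and let $\omega$ run over its roots, with multiplicity. By Jensen's formula,
\[
J(\tau)=\log|a|+\sum_\omega\log\max\{\tau,|\omega-\lambda|\}
\]
is the mean of $\log|F|$ on the circle $|z-\lambda|=\tau$. Thus \eqref{small} gives
\begin{equation}\label{jensen}
J(1)\le n(\Delta+O(1)),\qquad J(\epsilon)\le n(\Delta-L+O(1)).
\end{equation}

\underline{\textit{Step 5)}} Fix integers $1\le m\le D$ and $\eta>0$, independently of the scheme. Put $\kappa=m(m+1)/(2(D+1))$. Let $g_0,\dots,g_D$ be the polynomials of Lemma~\ref{lem}(a), and let $g_{\boldsymbol\zeta}=\sum_i\zeta_ig_i$. If all $|\zeta_i|=1$, Taylor expansion at $\lambda$ gives, for every complex $z$,
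\begin{equation}\label{aux}
|g_{\boldsymbol\zeta}(z)|\le(D+1)^2\epsilon^{-\kappa-\eta}\max\{\epsilon,|z-\lambda|\}^m\max\{1,|z-\lambda|\}^{D-m}.
\end{equation}
The resultant $\Phi(\boldsymbol\zeta)=a^D\prod_\omega g_{\boldsymbol\zeta}(\omega)$ is a polynomial in $\boldsymbol\zeta$ with integer coefficients. It is nonzero, because the $g_i$ span all polynomials of degree at most $D$ and so have no common root. By Parseval's identity, $|\Phi(\boldsymbol\zeta)|\ge1$ at some complex point with all $|\zeta_i|=1$. At this point, \eqref{aux} yields
\[
0\le\rho n\big((\kappa+\eta)L+O(1)\big)+mJ(\epsilon)+(D-m)J(1).
\]
Substituting \eqref{jensen} and dividing by $nD$, we obtain
\[
\Delta\ge\frac{m-\rho(\kappa+\eta)}{D}\,L-O(1).
\]
This holds for all large $L$, uniformly over the schemes. Let $D\to\infty$ with $m/D\to1/\rho$. The coefficient of $L$ tends to $1/\rho-1/(2\rho)=1/(2\rho)$, which proves the converse. \qed

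\begin{remark}
For $K=2$, Theorems~\ref{th1} and~\ref{th2} give $R^{(1)}=R^{\mathrm{sc}}+o(L)$ for almost every channel. With one stream per channel use, precoding over many slots and using unequal lattices add no degrees of freedom to those of two well-chosen powers.
\end{remark}

\begin{remark}
The upper bounds concern the rates \eqref{rate}. They do not cover successive cancellation, other decoders, or a destination that processes its two observations jointly, as in the second scheme of \cite{SZV}.
\end{remark}

\section{Symmetric Rate Optimization}\label{secIV}

\subsection{Problem Formulation}

Problem (A) of \cite{SZV} is the maximization in \eqref{source}. We take the gains and $\snr$ to be rational numbers written in binary. In the decision version, a rational $\vartheta>0$ is also given, and the question is whether $R^{\mathrm{CoF}}_{\mathrm{sym}}\ge\frac12\log(1/\vartheta)$.

For fixed $\boldsymbol\beta$, the problem only requires reduced bases of two planar lattices, which can be found in polynomial time. The hardness of lattice problems in high dimension therefore says nothing about problem (A).

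\subsection{Hardness of the Joint Optimization}

\begin{theorem}\label{th3}
The following statements hold even if all gains lie in $[1,5]$.
\begin{enumerate}
\item[(a)] The decision version of problem (A) is NP-hard under zero-error randomized reductions with polynomial expected running time.
\item[(b)] Fix $\eta>0$. Suppose that a polynomial-time algorithm always returns a feasible point of (A) whose rate is at least $4/5+\eta$ times the optimum. Then products of two odd primes $p_1\le p_2\le2p_1$ can be factored in polynomial time.
\end{enumerate}
\end{theorem}

Power allocation leaves only the cross-ratio $a_{11}a_{22}/(a_{12}a_{21})$ to be matched. Keeping the four coefficients small then amounts to splitting an integer into two balanced factors. The hardness of locating a divisor in an interval is an observation of Alon and Kilian (see the notes to \cite[Ch.~2]{AB}). Step 3 below includes a proof of the version that we need.

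\textbf{Proof:}

\underline{\textit{Step 1)}} Let $N\ge25$ be odd. Let $X=\lceil\sqrt N\rceil$, and let $G$ be the power of two with $2G\le\sqrt N<4G$. Set
\[
\dv H=\begin{pmatrix}X/G&1\\1&N/(XG)\end{pmatrix},\qquad h_{rd}=5,\qquad\snr=N^6 .
\]
The entries of $\dv H$ lie in $[1,4]$. Every feasible point has $\bar\sigma^2\ge1/(1+17\,\snr)$, so the relay link never limits \eqref{source}.

Put $\|\dv A\|_{\dv H}=\max_{l,k}|a_{lk}|/h_{lk}$. Call an integer matrix $\dv A$ \emph{exact} if
\[
G^2a_{11}a_{22}=Na_{12}a_{21}\ne0 .
\]
In that case $N$ divides $a_{11}a_{22}$, and $\dv A$ is invertible. Moreover, $a_{lk}/h_{lk}=\alpha_l\beta_k$ for some $\boldsymbol\alpha$ and $\boldsymbol\beta$ with $\max_k|\beta_k|=1$. An exact matrix therefore attains
\begin{equation}\label{exact}
\bar\sigma=\|\dv A\|_{\dv H}/N^3 .
\end{equation}

Conversely, at any feasible point, $|\alpha_l|\le\bar\sigma N^3$ and $|a_{lk}-\alpha_lh_{lk}\beta_k|\le\bar\sigma$. Hence
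\begin{equation}\label{back}
\|\dv A\|_{\dv H}\le\bar\sigma(N^3+1),\qquad|G^2a_{11}a_{22}-Na_{12}a_{21}|\le(G^2+N)(8N^3+1)\bar\sigma^2\le18N^4\bar\sigma^2 .
\end{equation}
If $\bar\sigma\le N^{-2}/5$, the last bound is below one, so the integer on its left vanishes. The two products cannot both be zero, since $\dv A$ is invertible. So $\dv A$ is exact.

\underline{\textit{Step 2)}} To prove (b), let $N=p_1p_2$. The matrix with rows $(p_1,G)$ and $(G,p_2)$ is exact. By \eqref{exact}, the optimal value of $\log(1/\bar\sigma)$ is at least $\frac52\log N-O(1)$. For large $N$, the algorithm thus returns a point with $\bar\sigma\le N^{-2-\eta}$. By Step 1, its matrix is exact, with entries at most $8N^{1-\eta}<N$ in modulus. As $N$ divides $a_{11}a_{22}\ne0$, the number $\gcd(a_{11},N)$ is a prime factor of $N$.

\underline{\textit{Step 3)}} To prove (a), we reduce from the NP-complete problem \textsc{Partition} \cite{GJ}. Append to the instance as many zeros as it has weights. We obtain nonnegative integers $w_1,\dots,w_m$, and must decide whether they split into two parts with equal cardinalities and equal sums.

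Let $Z=(100m(1+\max_iw_i))^2$. For each $i$, find a prime
\[
p_i\in\big[Z^4+10mw_iZ^3,\ Z^4+(10mw_i+1)Z^3\big]
\]
by random sampling and deterministic primality testing \cite{AKS}. By (P5), this takes polynomial expected time once $Z$ exceeds an absolute constant. The finitely many smaller instances are solved directly. Since $x-x^2/2\le\ln(1+x)\le x$ for $x\geq 0$, we have
\[
\ln p_i=4\ln Z+(10mw_i+\theta_i)/Z,\qquad|\theta_i|\le1 .
\]

Put $N=\prod_ip_i$ and $\gamma=m/(2Z)$. Then $2/\sqrt N\le\gamma\le1/10$. Each divisor $d$ of $N$ is the product of the $p_i$ over some set of indices, and so $2\ln(d/\sqrt N)=\sum_i\pm\ln p_i$. If the required partition exists, some divisor has $|\ln(d/\sqrt N)|\le\gamma$. Otherwise, every choice of signs has either unequal cardinalities or $|\sum_i\pm w_i|\ge1$. In both cases $|\ln(d/\sqrt N)|\ge9\gamma$.

Apply Step 1 to this $N$, with $\vartheta=(1+2\gamma)G/N^3\le N^{-2}/5$. Note that $0\le\ln(X/\sqrt N)\le\gamma/2$.

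If the partition exists, the exact matrix with rows $(d,G)$ and $(G,N/d)$ has
\[
\|\dv A\|_{\dv H}=G\max\{d/X,X/d\}\le Ge^{3\gamma/2}\le(1+2\gamma)G .
\]
By \eqref{exact}, it attains $\bar\sigma\le\vartheta$.

Conversely, suppose that some feasible point has $\bar\sigma\le\vartheta$. Its matrix is exact, and \eqref{back} gives $\|\dv A\|_{\dv H}\le e^{3\gamma}G$. Thus $|a_{11}|\le e^{3\gamma}X$ and $|a_{22}|\le e^{3\gamma}N/X$. The product $|a_{11}a_{22}|$ is a positive multiple of $N$ and is at most $e^{6\gamma}N<2N$, so it equals $N$. The divisor $d=|a_{11}|$ then satisfies $|\ln(d/X)|\le3\gamma$. Hence $|\ln(d/\sqrt N)|<9\gamma$, and the partition exists. \qed

\begin{remark}
The instances above have an $\snr$ that is exponential in the input length. Theorem~\ref{th3} concerns running times polynomial in $\log\snr$. It does not exclude algorithms, such as exhaustive search over the coefficients, whose running time is polynomial in $\snr$.
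\end{remark}

\section{Numerical Examples}\label{secV}

Table~\ref{tab} lists the total degrees of freedom for almost every channel.

\begin{table}[!ht]
\centering
\caption{Total degrees of freedom at the symmetric rate}
\label{tab}
\begin{tabular}{l|ccc}
 & $K=2$ & $K=3$ & $K=4$\\ \hline
Scalar schemes, fixed powers \cite{OEN} & $1$ & $1$ & $1$\\
Scalar schemes, optimal powers & $3/2$ & $5/3$ & $7/4$\\
Any precoding, $\rho=1$ & $3/2$ & between $5/3$ and $5/2$ & between $7/4$ and $7/2$\\
Any precoding, $\rho=2$ & $7/4$ & between $5/3$ and $11/4$ & between $7/4$ and $15/4$\\
Cooperating receivers & $2$ & $3$ & $4$
\end{tabular}
\end{table}

To see the role of factorization, take $\dv h_1=(1,1)$, $\dv h_2=(1,\sqrt2)$ and $\snr=10^8$, so that $L\approx13.29$. The approximation $\sqrt2\approx99/70=(9\cdot11)/(7\cdot10)$ suggests
\[
\dv A=\begin{pmatrix}9&7\\10&11\end{pmatrix},\qquad\boldsymbol\beta=(1,7/9),\qquad\boldsymbol\alpha=(9,10).
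\]
Then $\bar\sigma^2=10^{-6}+(70\sqrt2/9-11)^2<1.32\times10^{-6}$. The rate \eqref{common} exceeds $9.76$ bits, close to $3L/4\approx9.97$.

With $\boldsymbol\beta=(1,1)$, any nonzero $\dv a_2=(a,b)$ satisfies $|b-a\sqrt2|\ge1/(\sqrt3\,\|\dv a_2\|)$, because $|b^2-2a^2|\ge1$. Hence
\[
\bar\sigma^2\ge\frac{\|\dv a_2\|^2+\snr\,(b-a\sqrt2)^2}{1+3\,\snr}\ge\frac{2\sqrt{\snr}}{\sqrt3\,(1+3\,\snr)},
\]
and the rate is below $7.34$ bits for every choice of coefficients.

\section{Conclusion}\label{secVI}

We studied how far transmit precoding can raise the symmetric computation rate of lattice compute-and-forward with separate receivers. For almost every channel, scalar schemes with optimal powers have exactly $2-1/K$ total degrees of freedom. With two users and at most $\rho$ streams per user and per channel use, the best linear precoders have exactly $2-1/(2\rho)$. For two users, the joint choice of powers and coefficients is NP-hard under randomized reductions when the inputs are given in binary. The exact value of the degrees of freedom under precoding over several slots remains open for $K\ge3$.

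\end{document}
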